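\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bone{\mathbf{1}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}

\begin{document}
\title{Ergodic BSDEs with degenerate L\'evy noise and periodic coefficients:
a criterion for solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic BSDEs whose forward process solves a time-periodic,
exponentially stable Ornstein--Uhlenbeck equation with a bounded Lipschitz
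nonlinearity in a Hilbert space. We assume that the Wiener noise is smoothing
outside a finite-dimensional reducing subspace. If this subspace is non-trivial,
we also assume that the effect of a jump is Lipschitz in the jump time. In finite
dimensions there may be no Wiener noise, and the L\'evy measure is arbitrary.
The drivers are periodic, measurable in the state, bounded at $(z,u)=0$,
Lipschitz in $(z,u)$, and subject to a weak comparison condition with fixed
bounds. We prove that the equation can be solved for all such nonlinearities and
drivers, under a transversality condition, if and only if two conditions hold.
The time needed to recover from a large jump must be integrable, and the linear
system must be controllable by the part of the noise that the driver cannot
suppress. Under these conditions we obtain a periodic Markovian solution,
uniqueness in a growth class, and large time asymptotics for finite horizon
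BSDEs. An application to ergodic control is given.
\end{abstract}

\section{Introduction}

Ergodic control is concerned with long run average costs of the form
\begin{equation}\label{cost}
J(x,a)=\limsup_{T\to\infty}\frac1T\,\bE^a\int_0^T c(t,X_t,a_t)\,dt .
\end{equation}
Fuhrman, Hu and Tessitore \cite{FHT} introduced ergodic BSDEs (EBSDEs) to
describe such problems. When the noise has jumps, the equation reads
\begin{equation}\label{EBSDE}
Y_t=Y_T+\int_t^T[f(r,X_r,Z_r,U_r)-\lambda]\,dr-\int_t^T\langle Z_r,dW_r\rangle
-\int_t^T\!\!\int_B U_r(y)\,\tilde N(dr,dy)
\end{equation}
for all $t\le T<\infty$, and the number $\lambda$ is one of the unknowns. Our
forward process takes values in a Hilbert space $H$ and solves
\begin{equation}\label{SDE}
dX_t=(A(t)X_t+F(t,X_t))\,dt+\Sigma(t)\,dW_t+G(t)\,dL_t .
\end{equation}
Here $L$ is a pure jump L\'evy process with L\'evy measure $\nu$, the
coefficients are periodic in time, the linear part is exponentially stable, and
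$F$ is bounded and Lipschitz.

Debussche, Hu and Tessitore \cite{DHT} treated the autonomous equation without
jumps, and Cohen and Fedyashov \cite{CF} added jumps and periodicity. The main
theorem of \cite{CF} gives a Markovian solution which is unique among continuous
periodic solutions of quadratic growth. Its hypotheses include a non-degenerate
Wiener part, a second moment for $\nu$, and Royer's strict comparison condition
\cite{Royer}. It also assumes that a function built from the unknown discounted
solutions is a limit of Lipschitz functions.

For Wiener noise the theory has since been extended to large time asymptotics
\cite{HMR}, multiplicative noise \cite{HL,GT}, path dependence \cite{LLT}, and
periodic, weakly dissipative, uniformly elliptic diffusions \cite{MZ}. Related
problems with jumps have been studied analytically in $\bR^d$, using elliptic
regularity of second or fractional order \cite{ACPZ,BK,CLN}. We know of no
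earlier result that identifies the noises for which \eqref{EBSDE} can be solved.

The aim of this paper is to identify them. We work under a structural hypothesis,
Assumption~\ref{A2}. It holds in the non-degenerate setting of \cite{CF}. It also
holds for all $\Sigma$ and $\nu$ if $\dim H<\infty$, $A$ is bounded and $G$ is
Lipschitz. Our main result, Theorem~\ref{main}, says that \eqref{EBSDE} has
transversal solutions (Definition~\ref{defE}) with a common $\lambda$, for every
$F$ and every driver satisfying Assumption~\ref{A3}, exactly when:
\begin{enumerate}
\item[(M)] the time which the linear flow needs to absorb a large jump is
integrable; a logarithmic moment of $\nu$ is always enough;
\item[(C)] a rank condition of Kalman type holds for the Wiener noise together
with the jumps whose intensity the driver cannot reduce to zero.
\end{enumerate}
In that case there is a periodic Markovian solution of at most logarithmic growth.
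It is unique up to a constant in the class \eqref{growth}, with no periodicity or
continuity asked of its competitors. Finite horizon BSDEs converge to it after
normalisation, at an exponential rate if the large jumps have a moment of positive
order.

This contains the existence and uniqueness theorem of \cite{CF} (see
Remark~\ref{compare}). It removes the approximation hypothesis made there and
allows the comparison condition to be weak. The non-degeneracy and moment
hypotheses are replaced by conditions that are necessary. In $\bR^d$, for example,
a single scalar Poisson process can be all the noise there is. We do not treat
multiplicative noise, path dependence or quadratic drivers.

The transition semigroup need not be strong Feller here, so the gradient estimates
behind the vanishing discount method are unavailable. Instead we prove a
minorisation by moving large clusters of jumps in time and applying Brouwer's
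theorem. We then show directly that the normalised finite horizon solutions form
a Cauchy family.

Several ingredients have precedents. Kulik \cite{Kulik} varies jump times to
obtain local Doeblin conditions, under non-degeneracy and irreducibility
hypotheses on the nonlinear flow. Rank and controllability conditions are used in
\cite{PZ,NR} for jumps with densities. Fixed point arguments for bounded
perturbations of controllable systems go back to Lukes \cite{Lukes}. Conditions
like (M) govern the existence of invariant laws for linear equations \cite{SY,CM}.
The weighted oscillation seminorm is due to Hairer and Mattingly \cite{HM}; it was
applied to nonlinear risk maps in \cite{SSO} and to periodic control in \cite{MZ}.

Section 2 fixes notation and collects standard tools. Section 3 deals with the
forward equation. Section 4 contains the results on BSDEs, including the main
theorem, and Section 5 gives applications.

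\section{Notation and general assumptions}

Let $H$ and $\Xi$ be separable real Hilbert spaces and let $B=H\setminus\{0\}$.
Let $W$ be a cylindrical Wiener process on $\Xi$. Let $N$ be an independent
Poisson random measure on $\bR_+\times B$ with intensity $dt\,\nu(dy)$, where
$\int_B(1\wedge\|y\|^2)\,\nu(dy)<\infty$. We write $\tilde N$ for the compensated
measure and $(\cF_t)$ for the augmented filtration of $(W,N)$, and we put
\[
L_t=\int_0^t\!\!\int_{\|y\|\le1}y\,\tilde N(dr,dy)+\int_0^t\!\!\int_{\|y\|>1}y\,N(dr,dy).
\]
The letter $C$ denotes a constant whose value may change.

We fix $K\ge0$ and bounded Borel functions $\ell_\pm\in L^2(\nu)$ with
\[
\ell_+\ge0,\qquad 0\le\ell_-\le1,
\]
and set $\ell=\ell_+\vee\ell_-$. The value $\ell_-=1$ is allowed.

\begin{definition}
A \emph{kernel} is a predictable pair $(\beta_t,\gamma_t(y))$ with values in
$\Xi\times\bR$ such that $\|\beta\|\le K$ and $-\ell_-\le\gamma\le\ell_+$. We
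denote by $\cQ_{s,T}$ the set of measures $\bQ=\Lambda_T\bP$ on $\cF_T$, where
$\Lambda$ is the stochastic exponential of
$\int_s^\cdot\langle\beta,dW\rangle+\int_s^\cdot\!\int_B\gamma\,d\tilde N$ for some
kernel.
\end{definition}

\begin{lemma}\label{girs}
Let $\bQ\in\cQ_{s,T}$ and $c=K^2+\int\ell^2d\nu$.
\begin{enumerate}[(i)]
\item $\Lambda$ is a non-negative martingale and $\bE\Lambda_T^2\le e^{c(T-s)}$.
\item Let $B_0\subset B$ be a Borel set with
\begin{equation}\label{B0}
\nu(B\setminus B_0)<\infty,\qquad \sup\nolimits_{B_0}\ell_-<1 .
\end{equation}
Put $\Omega_0=\{N((s,T]\times(B\setminus B_0))=0\}$. There is $c'$, independent
of $s,T,\bQ$, such that $\bQ(\Gamma)\ge e^{-c'(T-s)}\bP(\Gamma\cap\Omega_0)^2$ for
all $\Gamma\in\cF_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula, $\Lambda^2$ has drift
$\Lambda^2(\|\beta\|^2+\int\gamma^2d\nu)\le c\Lambda^2$. Localisation gives (i).

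Let $\Lambda'$ be the density for the kernel $(\beta,\gamma\bone_{B_0})$. The drift
of $1/\Lambda'$ is $1/\Lambda'$ times
$\|\beta\|^2+\int_{B_0}\gamma^2(1+\gamma)^{-1}d\nu$, so
$\bE[1/\Lambda_T']\le e^{C(T-s)}$. On $\Omega_0$ we have
\[
\Lambda_T=\Lambda_T'\exp\Big(-\int_s^T\!\!\int_{B\setminus B_0}\gamma\,d\nu\,dt\Big)
\ge e^{-C(T-s)}\Lambda_T'.
\]
Now (ii) follows from
$\bP(\Gamma\cap\Omega_0)^2\le\bE[\Lambda_T'\bone_{\Gamma\cap\Omega_0}]\,\bE[1/\Lambda_T']$.
\end{proof}

Thus $\bQ$ is a probability measure, absolutely continuous with respect to $\bP$
but perhaps not equivalent to it. By Girsanov's theorem
\cite[Section III.3]{JS}, $W-\int\beta\,dt$ is a $\bQ$-Wiener process, and $N$ has
$\bQ$-compensator $(1+\gamma)\,dt\,d\nu$.

We shall use three more classical results.
\begin{itemize}
\item \emph{Maximal coupling.} If two probability measures on $H$ satisfy
$\kappa(\Gamma)+\kappa'(\Gamma^c)\ge\delta$ for all Borel $\Gamma$, they have a
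coupling $(\xi,\xi')$ with $\bP(\xi=\xi')\ge\delta$.
\item \emph{Mecke's formula} \cite[Theorem 4.4]{LP}. If $\Phi\ge0$ is measurable,
$O\subset\bR_+\times B$ is Borel, and $dz=dt\,\nu(dy)$, then
\begin{equation}\label{mecke}
\int_{O^n}\bE\,\Phi(N+\delta_{z_1}+\dots+\delta_{z_n})\,dz_1\cdots dz_n
\le\bE[\Phi(N)N(O)^n].
\end{equation}
\item \emph{Kleitman's theorem} \cite{Kleitman}. Given $n$ vectors of norm at
least $R$ in a Hilbert space, at most $\binom n{\lfloor n/2\rfloor}$ of their
$2^n$ subset sums lie in any one open ball of radius $R/2$.
\end{itemize}

\section{The forward SDE}

\subsection{Context}

The operators $A(t)$ enter only through their evolution family $S(t,s)$,
$-\infty<s\le t<\infty$. The following assumption is always in force.

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $S$ is a strongly continuous evolution family with
$\|S(t,s)\|\le Me^{-\mu(t-s)}$, where $M\ge1$ and $\mu>0$.
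\item $\Sigma:\bR\to L(\Xi,H)$ and $G:\bR\to L(H)$ are bounded and strongly
measurable, and
$\sup_t\int_{-\infty}^t\|S(t,r)\Sigma(r)\|_{HS}^2\,dr<\infty$.
\item $F:\bR\times H\to H$ is bounded, Borel, and Lipschitz in $x$ uniformly in $t$.
\item For some $T^*>0$, the maps $\Sigma,G,F$ are $T^*$-periodic in time and
$S(t+T^*,s+T^*)=S(t,s)$.
\end{enumerate}
\end{assumption}

Choose a progressive version of
$\zeta_t=\int_0^tS(t,r)(\Sigma(r)dW_r+G(r)dL_r)$. The mild solution of
\eqref{SDE} started at $(s,x)$ is defined by
\[
X_t^{s,x}=S(t,s)x+\int_s^tS(t,r)F(r,X_r^{s,x})\,dr+\zeta_t-S(t,s)\zeta_s .
\]
Pathwise Picard iteration gives a unique solution. It is jointly measurable,
progressive and Markov, and it has the flow property. We shall not need any
regularity of its paths.

For $a\ge1$ define
\[
V_a(t,x)=\int_t^\infty1\wedge\frac{\|S(r,t)x\|}a\,dr,\qquad
\sigma_a(t,x)=\inf\{u\ge0:\|S(t+u,t)x\|\le a\},
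\]
and let $V=V_1$. These functions are periodic in $t$, and $V_a$ is subadditive in
$x$. Exponential stability gives
\begin{equation}\label{Vprop}
V_a(t,x)\le\frac{M\|x\|}{\mu a},\qquad
V(t,x)\le\frac{1+\log^+(M\|x\|)}\mu,\qquad
V-\frac{Ma}\mu\le\sigma_a\le V_a .
\end{equation}
Our first condition is
\begin{equation}\tag{M}
\int_0^{T^*}\!\!\int_{\|y\|>1}V(r,G(r)y)\,\nu(dy)\,dr<\infty .
\end{equation}
It follows from $\int\log^+\|y\|\,\nu(dy)<\infty$. The two are equivalent if
$A(t)$ and $G(t)^{-1}$ are uniformly bounded, because then
$V(t,x)\ge\log^+\|x\|/\sup_r\|A(r)\|$. For $0<p\le2$ we write (M$_p$) for the
stronger condition $\int_{\|y\|>1}\|y\|^p\nu(dy)<\infty$.

The next assumption will be used only where it is mentioned.

\begin{assumption}\label{A2}
There is an orthogonal projection $\Pi$ of finite rank $d\ge0$, with range $H_0$,
which commutes with every $S(t,s)$ and has the following properties.
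\begin{enumerate}[(i)]
\item There are $\alpha\in(0,1)$ and linear maps $k_{s,t}:H\to L^2(s,t;\Xi)$, for
$s<t\le s+1$, such that $\|k_{s,t}\|\le C(t-s)^{-\alpha}$ and
\[
\int_s^tS(t,r)\Sigma(r)(k_{s,t}z)(r)\,dr=(I-\Pi)S(t,s)z,\qquad z\in H.
\]
\item On $H_0$, the family $S$ is the flow of $\dot x=A_0(t)x$ with $A_0$ bounded
and measurable. The map $t\mapsto\Pi G(t)$ is Lipschitz in operator norm.
\item If $d\ge1$, then for $\nu$-a.e.\ $y$ the map
$r\mapsto\bone_{[r,\infty)}(\cdot)S(\cdot,r)G(r)y$ is Lipschitz from $\bR$ to
$L^1(\bR;H)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{cases}
Part (i) is the usual null controllability hypothesis \cite{DZ}, imposed only on
$H_0^\perp$. If $\Sigma(t)$ has a uniformly bounded inverse, Assumption~\ref{A2}
holds with $\Pi=0$ and $(k_{s,t}z)(r)=\Sigma(r)^{-1}S(r,s)z/(t-s)$. If
$\dim H<\infty$, $A$ is bounded and $G$ is Lipschitz, it holds with $\Pi=I$ for all
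$\Sigma$ and $\nu$. An intermediate case appears in Section 5.2.
\end{remark}

Under Assumption~\ref{A2} we can state our second condition.
\begin{enumerate}
\item[(C)] The only $\eta\in H_0$ such that, for a.e.\ $r<0$,
\begin{equation}\label{perp}
\Sigma(r)^*S(0,r)^*\eta=0,\qquad
\langle\eta,S(0,r)G(r)y\rangle=0\ \text{ for $\nu$-a.e.\ }y\in\{\ell_-<1\},
\end{equation}
is $\eta=0$.
\end{enumerate}
It is automatic if $d=0$. For constant coefficients and $\Pi=I$ it is Kalman's
condition: no proper $A$-invariant subspace contains both the range of $\Sigma$ and
the image under $G$ of the support of $(1-\ell_-)\nu$.

\begin{lemma}\label{mom}
Let $J_t^s=\int_s^t\!\int_{\|y\|>1}S(t,r)G(r)y\,N(dr,dy)$. The following bounds hold
uniformly in $s\le t$, $x\in H$ and $\bQ\in\cQ_{s,t}$.
\begin{enumerate}[(i)]
\item $\bE^\bQ\|X_t^{s,x}-S(t,s)x-J_t^s\|^2\le C$.
\item Under (M),
\begin{equation}\label{drift}
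\bE^\bQ V_a(t,X_t^{s,x})\le V_a(s,x)-\int_s^t1\wedge\frac{\|S(r,s)x\|}a\,dr
+\varepsilon_a(t-s).
\end{equation}
Here $\varepsilon_a$ is non-decreasing, $\varepsilon_1(u)=o(u)$ as $u\to\infty$,
and $\varepsilon_a(u)\to0$ as $a\to\infty$ for each $u$.
\item Under (M$_p$), $\bE^\bQ\|X_t^{s,x}\|^p\le C_p(e^{-p\mu(t-s)}\|x\|^p+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rewrite the Wiener and small jump convolutions as integrals against
$\bQ$-martingales. This adds the drift
$\Sigma\beta+G\int_{\|y\|\le1}y\gamma(y)\nu(dy)$, which is bounded because
$\ell\in L^2(\nu)$. Since $1+\gamma$ is bounded, the It\^o isometries and
Assumption~\ref{A1} give the claim.

(ii) For integers $j\ge0$ put
\[
e_a(j)=\int_0^{T^*}\!\!\int_{\|y\|>1}\int_{r+jT^*}^\infty
1\wedge\frac{\|S(q,r)G(r)y\|}a\,dq\,\nu(dy)\,dr .
\]
By (M) and dominated convergence, $e_1(j)\to0$ as $j\to\infty$, and $e_a(j)\to0$ as
$a\to\infty$. Cover $[s,t]$ by the intervals $[t-(j+1)T^*,t-jT^*]$. Subadditivity
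and periodicity give
\[
\bE^\bQ V_a(t,J_t^s)\le C\int_s^t\!\!\int_{\|y\|>1}V_a(t,S(t,r)G(r)y)\,\nu(dy)\,dr
\le C\sum_{j\le(t-s)/T^*}e_a(j).
\]
The first two terms on the right of \eqref{drift} add up to $V_a(t,S(t,s)x)$. By
(i) and \eqref{Vprop}, we can therefore take
$\varepsilon_a(u)=C/a+C\sum_{j\le u/T^*}e_a(j)$.

(iii) By (i), it suffices to bound the $p$-th moment of
$\int_s^t\!\int_{\|y\|>1}e^{-\mu(t-r)}\|y\|\,N(dr,dy)$. The sum of the $p$-th powers
of its terms has bounded expectation. This is enough if $p\le1$. If $1<p\le2$, the
compensator is bounded, and the Burkholder--Davis--Gundy inequality bounds the
$p$-th moment of the compensated integral by the same expectation.
\end{proof}

By \eqref{Vprop} and \eqref{drift}, condition (M) implies
\begin{equation}\label{UI}
\bE^\bQ\big(V(t,X_t^{s,x})-Ma/\mu\big)^+\le\frac{M\|x\|}{\mu a}+\varepsilon_a(t-s).
\end{equation}
So $V(t,X_t^{s,x})$ is uniformly integrable, uniformly over $\bQ$ and over bounded
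$x$ and $t-s$.

\subsection{Coupling estimate}

Given $B_0$ as in \eqref{B0}, let $\bar X$ be the solution of \eqref{SDE} after all
jumps of $L$ outside $B_0$ have been deleted. It solves an equation of the same
form, with L\'evy measure $\nu|_{B_0}$ and nonlinearity
\begin{equation}\label{Fbar}
F(t,x)-G(t)\int_{(B\setminus B_0)\cap\{\|y\|\le1\}}y\,\nu(dy).
\end{equation}
We shall obtain the coupling estimate from the following local Doeblin condition.
\begin{enumerate}
\item[(D)] There is a set $B_0$ satisfying \eqref{B0} with this property. For each
$R>0$ there are a multiple $T$ of $T^*$ and $\delta>0$ such that
$\bP(\bar X_T^{0,x}\in\Gamma)+\bP(\bar X_T^{0,x'}\notin\Gamma)\ge\delta$ for all
Borel $\Gamma$ and all $\|x\|,\|x'\|\le R$.
\end{enumerate}

\begin{theorem}\label{minor}
Under Assumption~\ref{A2}, condition (C) implies (D).
\end{theorem}

We first describe how a shift of $W$ cancels the components in $H_0^\perp$. Fix
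$t_0<T\le t_0+1$ and put $t_n=T-2^{-n}(T-t_0)$. For $r<T$, let $\bar r$ be the
smallest $t_n\ge r$. Set $k_r=k_{\bar r,T}S(\bar r,r)$, with $k_rz$ extended by zero
before $\bar r$, and
\[
\hat S(t,r)z=S(t,r)z-\int_r^tS(t,q)\Sigma(q)(k_rz)(q)\,dq,\qquad r\le t\le T.
\]
For $r>t_0$ we have $T-\bar r\ge(T-r)/2$. Hence
\begin{equation}\label{steer}
\hat S(T,r)=\Pi S(T,r),\qquad
\|k_r\|+\sup_t\|\hat S(t,r)\|\le\chi(r):=C(1+(T-r)^{-\alpha}),
\end{equation}
and $\chi$ is integrable on $[0,T]$. If $g$ is a bounded progressive process in $H$,
Fubini's theorem gives
\begin{equation}\label{shift}
\int_0^t\hat S(t,r)g_r\,dr=\int_0^tS(t,r)\big(g_r+\Sigma(r)w(r)\big)dr,\qquad
w=-\int_0^Tk_rg_r\,dr .
\end{equation}
We have $w=-\sum_nk_{t_n,T}z_n$ with $z_n$ measurable with respect to $\cF_{t_n}$.
So $w$ has a predictable version, and $\|w\|_{L^2}\le C\sup_r\|g_r\|$.

\begin{proof}[Proof of Theorem~\ref{minor}]
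Replace $\{\ell_-<1\}$ in \eqref{perp} by $\{\ell_-\le1-1/n\}$. The resulting
subspaces of $H_0$ decrease to $\{0\}$, so one of them, with $n\ge2$, is trivial.
The corresponding set $B_0=\{\ell_-\le1-1/n\}$ satisfies \eqref{B0}, because
$\ell_-\in L^2(\nu)$. By \eqref{Fbar} we may now assume that $\nu=\nu|_{B_0}$ and
$X=\bar X$.

Fix $R$. We shall find $T$ and a probability measure $\pi$ such that
\begin{equation}\label{goal}
\pi(\Gamma)\le C\,\bP(X_T^{0,x}\in\Gamma)^{1/4}
\qquad\text{for all Borel $\Gamma$ and all }\|x\|\le R .
\end{equation}
This implies (D), since either $\Gamma$ or $\Gamma^c$ has $\pi$-measure at least
$1/2$. The constants below do not depend on $x$, $\Gamma$, $\omega$, or the
parameter $\theta$. If $d=0$, we take any multiple $T>2$ of $T^*$, skip Step 1 and
read all sums as empty. Then Step 2 gives \eqref{goal} with $\pi$ the law of
$\zeta_T$.

\medskip\noindent\textbf{Step 1: choice of directions.}
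Consider the following two families of vectors in $H_0$:
\begin{itemize}
\item $\int_{-\infty}^0\Pi S(0,r)\Sigma(r)w(r)\,dr$, where $w$ is bounded with
compact support in $(-\infty,0)$;
\item $\partial_r\Pi S(0,r)G(r)y$, where $y\neq0$ is in the support of $\nu$ and
$r<0$ is a point of differentiability.
\end{itemize}
Suppose $\eta\in H_0$ is orthogonal to both. Then $\Sigma(r)^*S(0,r)^*\eta=0$ a.e.
For $y$ in the support of $\nu$, the function $r\mapsto\langle\eta,S(0,r)G(r)y\rangle$
is locally Lipschitz, has derivative zero a.e., and tends to zero at $-\infty$. It
therefore vanishes, and $\eta=0$. So the two families contain a basis of $H_0$.

Shift time by a multiple of $T^*$, and then propagate this basis by the flow, which
is invertible on $H_0$. We obtain a multiple $T$ of $T^*$, a basis $e_1,\dots,e_d$,
and a set $\cJ\subset\{1,\dots,d\}$ with
\[
e_j=\partial_r\phi(r_j,y_j)\quad(j\in\cJ),\qquad
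e_j=\int_0^T\Pi S(T,r)\Sigma(r)w_j(r)\,dr\quad(j\notin\cJ).
\]
Here $\phi(r,y)=\Pi S(T,r)G(r)y$, the times $r_j$ lie in $(0,T-2)$, and the bounded
functions $w_j$ vanish outside $(0,T-2)$. Define $E\theta=\sum_j\theta_je_j$ for
$\theta\in\bR^d$, and $e_0=\sum_{j\in\cJ}\phi(r_j,y_j)$.

For $j\in\cJ$ consider the inequality
\begin{equation}\label{lin}
\|\phi(r+\vartheta,y)-\phi(r_j,y_j)-\vartheta e_j\|\le\frac\rho{4d\|E^{-1}\|}
\qquad\text{for all }|\vartheta|\le\rho .
\end{equation}
By differentiability, we can fix $\rho>0$ so small that it holds at
$(r,y)=(r_j,y_j)$ with half the stated bound, and that
$[r_j-2\rho,r_j+2\rho]\subset(0,T-2)$. By continuity, \eqref{lin} then holds on a
bounded neighbourhood of $(r_j,y_j)$.

In this neighbourhood choose a set $I_j\times B_j$, where
$I_j\subset[r_j-\rho,r_j+\rho]$ is an open interval and $0<\nu(B_j)<\infty$. We can
also require that the Lipschitz constant in Assumption~\ref{A2}(iii), which is lower
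semicontinuous in $y$, be bounded on $B_j$. Finally, fix an integer $m\geq 1$ with
\begin{equation}\label{m}
\|E^{-1}\|\,M(R+\|F\|_\infty/\mu)\le m\rho/4 .
\end{equation}

\medskip\noindent\textbf{Step 2: perturbing the noise.}
For $j\in\cJ$ and $1\le i\le m$, let $(r_{ji},y_{ji})$ be distributed according to
the normalised restriction of $dr\,d\nu$ to $I_j\times B_j$. We take these points
independent of each other and of $(W,N)$, and adjoin them to $\cF_0$. Define
$\hat S$ with $t_0=T-1$. For $|\theta|\le\rho$ put $r_{ji}^\theta=r_{ji}+\theta_j$ and
\[
p_t^\theta=\hat S(t,0)x
+\sum_{j\in\cJ}\sum_{i\le m}\bone_{\{t\ge r_{ji}^\theta\}}
\hat S(t,r_{ji}^\theta)G(r_{ji}^\theta)y_{ji}
+m\sum_{j\notin\cJ}\theta_j\int_0^t\hat S(t,r)\Sigma(r)w_j(r)\,dr .
\]
Since $\chi$ is integrable, Picard iteration solves
\begin{equation}\label{Xtheta}
X_t^\theta=\zeta_t+p_t^\theta+\int_0^t\hat S(t,r)F(r,X_r^\theta)\,dr,\qquad t\le T.
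\end{equation}

By the definition of $\hat S$ and \eqref{shift}, $X^\theta$ solves \eqref{SDE} from
$(0,x)$ with two changes to the noise. The points $(r_{ji}^\theta,y_{ji})$ are added
to $N$. Also, $W$ is replaced by $W+\int w\,dt$, where $w$ is predictable and
$\|w\|_{L^2}\le C$.

Let $X'$ be the solution with the added points but without the shift. Under the
Girsanov measure which removes the shift, $X^\theta$ has the law of $X'$. The
reciprocal of that density has bounded expectation, so the Cauchy--Schwarz
inequality gives $\bP(X_T^\theta\in\Gamma)\le C\bP(X_T'\in\Gamma)^{1/2}$.

The $n=m|\cJ|$ added points lie in $O=(0,T)\times\bigcup_jB_j$, which has finite
intensity. Their joint density with respect to $(dr\,d\nu)^{\otimes n}$ is bounded.
By \eqref{mecke}, applied conditionally on $W$,
\[
\bP(X_T'\in\Gamma)\le C\,\bE[\bone_\Gamma(X_T^{0,x})N(O)^n]
\le C\,\bP(X_T^{0,x}\in\Gamma)^{1/2}.
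\]
We conclude that
\begin{equation}\label{quarter}
\bP(X_T^\theta\in\Gamma)\le C\,\bP(X_T^{0,x}\in\Gamma)^{1/4}.
\end{equation}

\medskip\noindent\textbf{Step 3: Lipschitz dependence on $\theta$.}
We have $\hat S(t,r)=S(t,r)$ for $t\le t_0$. So Assumption~\ref{A2}(iii) gives
$\int_0^{t_0}\|p_t^\theta-p_t^{\theta'}\|\,dt\le C|\theta-\theta'|$. All inputs to
$p^\theta$ occur before $t_0-1$. Therefore
\[
p_t^\theta=\hat S(t,t_0)p_{t_0}^\theta
=\hat S(t,t_0)\int_{t_0-1}^{t_0}S(t_0,q)p_q^\theta\,dq,\qquad t_0\le t\le T,
\]
and $\|p_t^\theta-p_t^{\theta'}\|\le C|\theta-\theta'|$ on $[t_0,T]$. Since $\chi$ is
bounded on $[0,t_0]$, we get
$\int_0^T\chi(t)\|p_t^\theta-p_t^{\theta'}\|\,dt\le C|\theta-\theta'|$. Gronwall's
lemma, applied to the last term of \eqref{Xtheta}, yields
$\|X_T^\theta-X_T^{\theta'}\|\le C|\theta-\theta'|$.

\medskip\noindent\textbf{Step 4: the endpoints cover a fixed ball.}
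By \eqref{steer}, the vector $X_T^\theta-\zeta_T$ lies in $H_0$ and equals
\[
\sum_{j\in\cJ}\sum_{i\le m}\phi(r_{ji}^\theta,y_{ji})+m\sum_{j\notin\cJ}\theta_je_j
+\Pi S(T,0)x+\int_0^T\Pi S(T,r)F(r,X_r^\theta)\,dr .
\]
Put $\Psi(\theta)=E^{-1}(m^{-1}(X_T^\theta-\zeta_T)-e_0)$. By \eqref{lin} and
\eqref{m}, $|\Psi(\theta)-\theta|\le\rho/2$. If $|z|\le\rho/2$, the continuous map
$\theta\mapsto z+\theta-\Psi(\theta)$ sends the closed ball of radius $\rho$ into
itself. By Brouwer's theorem, $z$ is in the range of $\Psi$. Thus, for each $\omega$,
\[
\{|z|\le\rho/2:\zeta_T+m(e_0+Ez)\in\Gamma\}
\subset\Psi\big(\{|\theta|\le\rho:X_T^\theta\in\Gamma\}\big).
\]
By Step 3, $\Psi$ increases Lebesgue measure by at most a constant factor. Let $\pi$
be the law of $\zeta_T+m(e_0+Ez)$, where $z$ is independent and uniform on the ball
of radius $\rho/2$. This law does not depend on $x$. Taking expectations gives
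$\pi(\Gamma)\le C\int_{|\theta|\le\rho}\bP(X_T^\theta\in\Gamma)\,d\theta$. Now
\eqref{goal} follows from \eqref{quarter}.
\end{proof}

\begin{lemma}\label{feller}
Suppose Assumption~\ref{A2} holds with $d=0$. If $g$ is bounded and Borel, then
$(s,x)\mapsto\bE g(X_T^{s,x})$ is continuous on $[0,T)\times H$.
\end{lemma}

\begin{proof}
Take $t_0=s\vee(T-1)$, write $X=X^{s,x}$, and solve
\[
\Delta_t=\hat S(t,s)(x'-x)+\int_s^t\hat S(t,r)[F(r,X_r+\Delta_r)-F(r,X_r)]\,dr .
\]
Then $\|\Delta_t\|\le C\|x-x'\|$ and $\Delta_T=0$. By \eqref{shift}, $X+\Delta$ solves
\eqref{SDE} from $(s,x')$, with a shift $w$ satisfying $\|w\|_{L^2}\le C\|x-x'\|$.
Girsanov's theorem gives continuity in $x$ for fixed $s$.

For $s<t<T$ we can now write $\bE g(X_T^{s,x})=\bE\psi(X_t^{s,x})$ with $\psi$ bounded
and continuous. Dominated convergence in the stochastic convolutions, together with
Gronwall's lemma, shows that $X_t^{s,x}$ is continuous in probability in $(s,x)$.
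This proves the claim.
\end{proof}

We turn to the coupling estimate. Given $\tau>0$, let $\cK_x$ be the set of laws of
$X_{s+\tau}^{s,x}$ under $\bQ\in\cQ_{s,s+\tau}$, as $s$ ranges over
$\{0,T^*,2T^*,\dots\}$. For Borel functions $h,h'$ on $H$, write $h'\prec_ch$ if for
every $x$ there is $\kappa\in\cK_x$ with $|h'(x)-\int h\,d\kappa|\le c$. The choice of
$\kappa$ need not be measurable in $x$. We abbreviate $V_a(0,x)$ to $V_a(x)$.

\begin{theorem}\label{coupling}
Assume (M) and (D). There are a multiple $\tau$ of $T^*$, a constant $b_0\ge1$ and a
sequence $\delta_k\to0$ such that the seminorm
\[
[h]=\sup_{x,x'}\frac{|h(x)-h(x')|}{b_0+V(x)+V(x')}
\]
has the following properties.
\begin{enumerate}[(i)]
\item If $h'\prec_ch$, then $[h']\le[h]\vee2c$.
\item If $h_{j+1}\prec_0h_j$ for $0\le j<k$, then
$|h_k(x)-h_k(x')|\le\delta_k[h_0](1+\|x\|+\|x'\|)$.
\end{enumerate}
If (M$_p$) holds, we can choose $\tau$ so that the following also holds, for some
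$b_p>0$ and $q<1$.
\begin{enumerate}
\item[(iii)] If $h'\prec_0h$, then $[h']_p\le q[h]_p$. Here $[\,\cdot\,]_p$ is defined
like $[\,\cdot\,]$, with denominator $b_p+\|x\|^p+\|x'\|^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: overlap.}
The Wiener and small jump convolutions are bounded in $L^2$ and independent of the
large jumps, and the convolution of the nonlinearity is bounded. So there is $R$,
independent of $t$, such that
\[
\bP(\|\bar X_t^{0,x}\|\le R)\ge\tfrac12e^{-t\nu(\|y\|>1)}
\qquad\text{whenever }\|S(t,0)x\|\le M .
\]
Let $T$ be given by (D) for this $R$. Put $b=\varepsilon_1(\tau)+1$, and choose a
multiple $\tau$ of $2T^*$ so large that $\tau/2\ge T\vee(2b+1)$. Under (M$_p$), we also
require $C_pe^{-p\mu\tau}\le1/4$ and $e^{p\mu\tau/2}\ge8C_p$. Let
$\cC=\{x:\|S(\tau/2,0)x\|\le M\}$.

Apply the Markov property at time $\tau/2$, and recall that a Markov kernel does not
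increase total variation distance. We find that
$\bP(\bar X_\tau^{0,x}\in\Gamma)+\bP(\bar X_\tau^{0,x'}\notin\Gamma)$ is bounded below by
a positive constant for $x,x'\in\cC$. The process $\bar X$ is independent of the event
$\Omega_0$ in Lemma~\ref{girs} and equals $X$ on it. That lemma therefore gives
$\delta\in(0,1]$ with
\begin{equation}\label{overlap}
\kappa(\Gamma)+\kappa'(\Gamma^c)\ge\delta\qquad
(x,x'\in\cC,\ \kappa\in\cK_x,\ \kappa'\in\cK_{x'}).
\end{equation}

\medskip\noindent\textbf{Step 2: a family of distances.}
Put $b_0=(2b+1)/\delta$. For each integer $n\ge0$, choose $a_n\ge n\vee1$ with
$n\varepsilon_{a_n}(\tau)\le1$. Define
\[
V^{(n)}=V+nV_{a_n},\qquad
D_n(x,x')=\bone_{\{x\ne x'\}}\big(b_0+V^{(n)}(x)+V^{(n)}(x')\big).
\]
By \eqref{Vprop}, $D_n(x,x')\le C(1+\|x\|+\|x'\|)$ uniformly in $n$. If $x\notin\cC$,
then $\|S(r,0)x\|>1$ for all $r\le\tau/2$. So \eqref{drift} gives
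\[
\int V^{(n)}d\kappa\le V^{(n)}(x)+b-\tfrac\tau2\bone_{\{x\notin\cC\}},
\qquad\kappa\in\cK_x .
\]
Let $x\ne x'$, and let $(\xi,\xi')$ be a maximal coupling of $\kappa\in\cK_x$ and
$\kappa'\in\cK_{x'}$. Then
\begin{equation}\label{minus1}
\bE D_n(\xi,\xi')\le D_n(x,x')-1 .
\end{equation}
Indeed, if both points are in $\cC$, the change is at most $2b-\delta b_0$, by
\eqref{overlap}. Otherwise it is at most $2b-\tau/2$.

If $h'\prec_ch$, it follows that $|h'(x)-h'(x')|\le[h](D_0(x,x')-1)+2c$. This proves (i).

\medskip\noindent\textbf{Step 3: decay.}
We may assume $[h_0]\le1$. Let $n\ge1$ and $c_n=b_0+2Ma_n/\mu$. We claim that
\begin{equation}\label{induct}
|h_j(x)-h_j(x')|\le\frac{D_n(x,x')}n+c_n\Big(1\wedge\frac{D_n(x,x')}{j+1}\Big).
\end{equation}
For $j=0$, this follows from $V\le V_{a_n}+Ma_n/\mu$ and from $D_n\ge1$ off the
diagonal. The right side is increasing and concave in $D_n$. So the induction step
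follows from \eqref{minus1}, Jensen's inequality and
\[
1\wedge\frac{D-1}{j+1}\le1\wedge\frac D{j+2}.
\]
Hence (ii) holds with $\delta_k=C\inf_{n\ge1}(1/n+c_n/(k+1))$, which tends to zero.

\medskip\noindent\textbf{Step 4: geometric decay.}
This is the argument of \cite{HM}. Let $b_p=4C_p/\delta$ and $u=\|x\|^p+\|x'\|^p$. By
Lemma~\ref{mom}(iii),
\[
|h'(x)-h'(x')|\le[h]_p\big(b_p\bP(\xi\ne\xi')+u/4+2C_p\big).
\]
If $x,x'\in\cC$, the bracket is at most $(1-\delta/2)(b_p+u)$. Otherwise
$u\ge e^{p\mu\tau/2}\ge8C_p$, and the bracket is at most
$b_p+u/2\le\frac{b_p+4C_p}{b_p+8C_p}(b_p+u)$. This proves (iii).
\end{proof}

\subsection{Loss of recurrence}

We now examine the forward process when one of our two conditions fails.

\begin{proposition}\label{transient}
If (M) fails, then $\|X_t^{0,0}\|\to\infty$ in probability. Moreover, there is a bounded
Lipschitz function $g$ for which $T^{-1}\int_0^T\bE g(X_t^{0,0})\,dt$ does not converge.
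\end{proposition}

\begin{proof}
By Lemma~\ref{mom}(i), for the first claim it is enough to consider $J_t^0$. Fix
$R\ge1$. Let $\mathfrak m$ be the finite measure $dr\,d\nu$ on
$[0,T^*]\times\{\|y\|>1\}$. By \eqref{Vprop}, $\sigma_R(r,G(r)y)$ is not
$\mathfrak m$-integrable.

Realise the large jumps by tossing a fair coin at each point of a Poisson process of
twice their intensity. Let $n_t$ be the number of points $(r,y)$ of the latter process
with $r\le t$ and $\|S(t,r)G(r)y\|>R$. For $kT^*\le t<(k+1)T^*$, periodicity gives
\[
\bE n_t\ge2\sum_{j=2}^{k+1}\mathfrak m\{\sigma_R(r,G(r)y)>jT^*\}\longrightarrow\infty .
\]
Since $n_t$ is Poisson, $n_t\to\infty$ in probability. Condition on all the points, and
on all the coins except those at these $n_t$ points. Kleitman's theorem gives
\[
\bP(\|J_t^0\|<R/2)\le\bE\Big[2^{-n_t}\binom{n_t}{\lfloor n_t/2\rfloor}\Big]\longrightarrow0 .
\]

Let $\pi_T$ be the average over $t\in[0,T]$ of the law of $\|X_t^{0,0}\|$. These
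probability measures escape to infinity. So we can choose inductively
$T_n\uparrow\infty$ and $R_n\uparrow\infty$ with $\pi_{T_n}([R_n+1,R_{n+1}])\ge3/4$. Take
for $g$ a Lipschitz function of $\|x\|$ with values in $[0,1]$, equal to $1$ on these
intervals for even $n$ and to $0$ for odd $n$.
\end{proof}

Put $B_*=\{\ell_-=1\}$, a set of finite $\nu$-measure. Let $\bQ_T^*\in\cQ_{0,T}$ have the
kernel $(0,-\bone_{B_*})$. This is $\bP$ conditioned on the absence of jumps in $B_*$
before time $T$.

\begin{proposition}\label{split}
Suppose Assumption~\ref{A2} holds and (C) fails. Then there are a nonlinearity $F$ as in
Assumption~\ref{A1}, a point $x_1$, and a bounded continuous periodic function $g$,
uniformly Lipschitz in $x$, with the following property. For all $t\le T$,
\[
g(t,X_t^{0,0})=0\quad\text{and}\quad g(t,X_t^{0,x_1})=1\qquad\bQ_T^*\text{-a.s.}
\]
\end{proposition}

\begin{proof}
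Let $\cN\ne\{0\}$ be the space of all $\eta\in H_0$ satisfying \eqref{perp}. Let
$S_0(t,s)$, $s,t\in\bR$, be the flow on $H_0$, and put $\eta_t=S_0(0,t)^*\eta$. By
periodicity, $(\eta_{-T^*})_t=\eta_{t-T^*}$. So the injective linear map
$\eta\mapsto\eta_{-T^*}$ sends $\cN$ into itself, and hence onto itself.

It follows that $\cN_t=\{\eta_t:\eta\in\cN\}$ is continuous and periodic in $t$. It also
follows that, for $\eta\in\cN$ and a.e.\ $t\in\bR$, we have $\Sigma(t)^*\eta_t=0$ and
$\langle\eta_t,G(t)y\rangle=0$ for $\nu$-a.e.\ $y\notin B_*$.

Let $P_t$ be the orthogonal projection onto $\cN_t$, and let $c=\sup_t\|A_0(t)\|$. Set
\[
F(t,x)=\frac{cP_tx}{1\vee\|P_tx\|}+G(t)\int_{B_*\cap\{\|y\|\le1\}}y\,\nu(dy),\qquad
g(t,x)=1\wedge\|P_tx\| .
\]
Under $\bQ_T^*$, pair the mild equation with $\eta_t$ and use $S(t,r)^*\eta_t=\eta_r$
and \eqref{Fbar}. The noise disappears. Thus $z_t=P_tX_t^{0,x}$ has a continuous version,
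and
\[
\frac d{dt}\langle\eta_t,z_t\rangle=\frac{c\,\langle\eta_t,z_t\rangle}{1\vee\|z_t\|},
\qquad\eta\in\cN .
\]
If $x=0$, then $z\equiv0$. In general, suppose $\|z\|\le1$ on $[s,t]$, and choose $\eta$
with $\eta_s=z_s$. Then $\langle\eta_t,z_t\rangle=e^{c(t-s)}\|z_s\|^2$ and
$\|\eta_t\|\le e^{c(t-s)}\|z_s\|$, so $\|z_t\|\ge\|z_s\|$. Therefore, if $x=x_1$ is a
unit vector of $\cN$, the norm of $z$ never falls below $1$.
\end{proof}

\section{Backward SDEs}

\begin{assumption}\label{A3}
The driver $f:\bR\times H\times\Xi\times L^2(\nu)\to\bR$ is Borel and $T^*$-periodic in
time. Moreover, $C_f:=\sup_{t,x}|f(t,x,0,0)|<\infty$, and for all arguments
\begin{equation}\label{driver}
f(t,x,z,u)-f(t,x,z',u')\le K\|z-z'\|
+\int_B\big(\ell_+(u-u')^++\ell_-(u-u')^-\big)\,d\nu .
\end{equation}
\end{assumption}

This is in force from now on. Royer's condition, as used in \cite{CF}, implies
\eqref{driver} with $\ell_\pm=c_\pm(1\wedge\|y\|)$ and $c_-<1$. Allowing $\ell_-=1$
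corresponds to the weaker comparison condition of \cite{QS}.

Under (M) alone we cannot expect $Y$ or $U$ to be square integrable. Put
\[
\varrho(z,u)=\|z\|^2+\int_B(|u|\wedge u^2)\,d\nu .
\]
We have $\int\ell|u|\,d\nu\le C(\varrho^{1/2}+\varrho)$. By truncating $u$, we can thus
extend $f$ uniquely to $\{\varrho<\infty\}$ so that \eqref{driver} still holds.

\begin{definition}\label{defS}
Let $X=X^{s,x}$. A \emph{solution} of \eqref{EBSDE} on $[s,T]$ has $(Z,U)$ predictable
with $\int_s^T\varrho(Z_t,U_t)\,dt<\infty$ a.s. The process $Y$ is adapted and
c\`adl\`ag. It is also of class D under each $\bQ\in\cQ_{s,T}$, meaning that its values
at stopping times form a $\bQ$-uniformly integrable family.
\end{definition}

By Lemma~\ref{girs}(i), this includes all the usual square integrable solutions. The
use of class D for BSDEs with integrable data follows \cite{BDHPS}.

\begin{lemma}\label{linear}
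For any $(Z,U)$ and $(Z',U')$ as above there is a kernel such that, $dt\,d\bP$-a.e.,
\[
f(t,X_t,Z_t,U_t)-f(t,X_t,Z_t',U_t')
=\langle\beta_t,Z_t-Z_t'\rangle+\int_B\gamma_t(U_t-U_t')\,d\nu .
\]
\end{lemma}

\begin{proof}
We argue as in \cite{Royer,CF}. The increment in $z$ is written as a difference quotient,
which gives $\beta$. Let $\Gamma=\{U_t>U_t'\}$, and put
$\gamma^1=\ell_+\bone_\Gamma-\ell_-\bone_{\Gamma^c}$ and
$\gamma^0=\ell_+\bone_{\Gamma^c}-\ell_-\bone_\Gamma$. By \eqref{driver}, the increment in
$u$ lies between $\int\gamma^0(U_t-U_t')\,d\nu$ and $\int\gamma^1(U_t-U_t')\,d\nu$. A
measurable convex combination of $\gamma^0$ and $\gamma^1$ gives equality. We can make
the kernel predictable, since $X$ agrees $dt\,d\bP$-a.e.\ with a predictable process.
\end{proof}

\subsection{Finite horizon BSDEs}

In this subsection $T$ is fixed and $\lambda=0$. Take two solutions and a stopping time
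$\sigma$ with values in $[s,T]$. Let $\bQ\in\cQ_{s,T}$ have any kernel before $\sigma$, and
the kernel of Lemma~\ref{linear} after $\sigma$. After $\sigma$, the difference $Y-Y'$ is a
local $\bQ$-martingale of class D. Hence
\begin{equation}\label{rep1}
Y_\sigma-Y_\sigma'=\bE^\bQ[Y_T-Y_T'\mid\cF_\sigma]\qquad\bQ\text{-a.s.}
\end{equation}
Using Lemma~\ref{linear} with $(Z',U')=(0,0)$ instead, we get
\begin{equation}\label{rep2}
Y_\sigma=\bE^\bQ\Big[Y_T+\int_\sigma^Tf(t,X_t,0,0)\,dt\Bigm|\cF_\sigma\Big]
\qquad\bQ\text{-a.s.}
\end{equation}
If the kernel is zero before $\sigma$, both identities hold $\bP$-a.s.

\begin{lemma}\label{L1}
Let $\xi$ be $\cF_T$-measurable, and suppose that
$\epsilon_n:=\sup_{\bQ\in\cQ_{s,T}}\bE^\bQ(|\xi|-n)^+\to0$. Then there is a unique solution
with $Y_T=\xi$.
\end{lemma}

\begin{proof}
Uniqueness of $Y$ follows from \eqref{rep1}, and $Y$ determines $(Z,U)$. Let $\xi^n$ be
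$\xi$ truncated at $\pm n$. A BSDE with a Lipschitz driver and square integrable data has
a unique square integrable solution, obtained by Picard iteration \cite{TL},
\cite[Chapter 19]{CE}. Let $(Y^n,Z^n,U^n)$ be this solution for $\xi^n$. By \eqref{rep2},
$Y^n$ is bounded.

Let $m\ge n$, and denote by $\delta Y,\delta Z,\delta U,\delta f$ the differences between
the quantities with indices $m$ and $n$. The kernel before $\sigma$ in \eqref{rep1} is
arbitrary, so
\begin{equation}\label{cauchy}
\bE^\bQ|\delta Y_\sigma|\le\epsilon_n
\qquad\text{for all $\bQ\in\cQ_{s,T}$ and all stopping times }\sigma .
\end{equation}
For $0<\epsilon\le1$, take $\sigma=\inf\{t:|\delta Y_t|>\epsilon\}\wedge T$ and $\bQ=\bP$.
We get $\bP(\sup_t|\delta Y_t|>\epsilon)\le\epsilon_n/\epsilon$. So $Y^n$ converges
uniformly in probability to a c\`adl\`ag process $Y$. By Fatou's lemma, \eqref{cauchy}
holds for $Y-Y^n$. Hence $Y$ is of class D under each $\bQ$.

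Let $\varphi(r)=\sqrt{1+r^2}-1$. There is $c>0$ such that, for $|r|\le1$ and all $u$,
\[
\tfrac12\varphi''(r)\ge c,\qquad
\varphi(r+u)-\varphi(r)-\varphi'(r)u\ge c(|u|\wedge u^2).
\]
Also $0\le\varphi(r)\le|r|$, $|\varphi'(r)|\le|r|$, and
$|\delta f|\le C(1+\varrho(\delta Z,\delta U))$. It\^o's formula under $\bP$ gives
\[
c\,\bE\int_s^\sigma\varrho(\delta Z,\delta U)\,dt
\le\epsilon_n+C\epsilon\,\bE\int_s^\sigma(1+\varrho(\delta Z,\delta U))\,dt .
\]
For small $\epsilon$, the left side is therefore at most $C(\epsilon_n+\epsilon)$. Since
$\bP(\sigma<T)\le\epsilon_n/\epsilon$, we conclude that
$\int_s^T\varrho(\delta Z,\delta U)\,dt\to0$ in probability.

A subsequence and Fatou's lemma now give a predictable pair $(Z,U)$ with
$\int_s^T\varrho(Z^n-Z,U^n-U)\,dt\to0$ in probability. Split $U^n-U$ according to whether
its modulus exceeds $1$, and apply Lenglart's inequality to each part. The stochastic
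integrals converge uniformly in probability. By \eqref{driver}, so do the integrals of the
driver. Thus $(Y,Z,U)$ is a solution.
\end{proof}

Let $\cB_t$ be the space of Borel functions $g$ on $H$ with $|g|\le C(1+V(t,\cdot))$ for
some $C$. Assume (M) and let $g\in\cB_T$. By \eqref{UI}, Lemma~\ref{L1} applies to
$\xi=g(X_T^{s,x})$. Denote the solution by $Y^{s,x}$, and put $\cT_{s,T}g(x)=Y_s^{s,x}$.

\begin{lemma}\label{markov}
Assume (M). The quantity $\cT_{s,T}g(x)$ is deterministic and Borel in $(s,x)$. We have
$\cT_{s,T}g\in\cB_s$ and $Y_t^{s,x}=\cT_{t,T}g(X_t^{s,x})$ a.s. The operators $\cT_{s,T}$
commute with the addition of constants, and
\[
\cT_{s,t}\cT_{t,T}=\cT_{s,T},\qquad\cT_{s+T^*,T+T^*}=\cT_{s,T}.
\]
If $g_n\to g$ pointwise and $\sup_n|g_n|\le C(1+V(T,\cdot))$, then
$\cT_{s,T}g_n\to\cT_{s,T}g$ pointwise.
\end{lemma}

\begin{proof}
First let $g$ be bounded. The Picard iteration can be carried out in the filtration of
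the increments of $(W,N)$ after $s$. So $Y_s^{s,x}$ is deterministic, and it is unchanged
by a time shift of length $T^*$.

Each Picard step composes with the Borel map $f$ and then applies a bounded linear
operator between separable $L^2$ spaces. Hence the iterates and their limit are Borel in
$(s,x)$, and they have jointly measurable versions. The variable $X_t^{s,x}$ is independent
of the increments after $t$, so it can be substituted for the initial point in the equation
started at $t$. The flow property of $X$ and uniqueness give
$Y_t^{s,x}=\cT_{t,T}g(X_t^{s,x})$. These facts pass to $g\in\cB_T$ through the truncation in
Lemma~\ref{L1}.

The growth bound follows from \eqref{rep2} and \eqref{drift}. Uniqueness gives the
composition rule and the statement about constants. Finally, by \eqref{rep1},
\[
|\cT_{s,T}g_n-\cT_{s,T}g|(x)\le\sup_\bQ\bE^\bQ|g_n-g|(X_T^{s,x}).
\]
Truncate $|g_n-g|$ at a high level. The excess is uniformly small by \eqref{UI}. The
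truncated part tends to zero by Lemma~\ref{girs}(i), the Cauchy--Schwarz inequality and
dominated convergence.
\end{proof}

\subsection{Ergodic BSDEs}

\begin{definition}\label{defE}
A solution of the EBSDE started at $(s,x)$ is a quadruple $(Y,Z,U,\lambda)$ which solves
\eqref{EBSDE} on every $[s,T]$. It is \emph{transversal} if
\[
\sup_{\bQ\in\cQ_{s,T}}\bE^\bQ|Y_T|=o(T)\qquad\text{as }T\to\infty .
\]
A \emph{Markovian solution} is a pair $(v,\lambda)$, with $v:\bR_+\times H\to\bR$ Borel,
such that every $(s,x)$ admits a solution with constant $\lambda$ and
$Y_t=v(t,X_t^{s,x})$ a.s.\ for each $t\ge s$.
\end{definition}

Some condition at infinity is needed, since adding a linear function of time to $Y$ changes
$\lambda$. By Lemma~\ref{mom}, transversality follows from $|Y_t|\le C(1+V(t,X_t))$ under (M),
and from $|Y_t|\le C(1+\|X_t\|^p)$ under (M$_p$).

\begin{theorem}\label{wp}
Suppose Assumptions \ref{A1} and \ref{A3} hold, together with (M) and (D).
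\begin{enumerate}[(i)]
\item There is a Markovian solution $(v,\lambda)$ such that $v$ is $T^*$-periodic,
$v(0,0)=0$, and
\begin{equation}\label{growth}
|v(t,x)|\le C(1+V(t,x)).
\end{equation}
If Assumption~\ref{A2} holds with $d=0$, then $v$ is continuous.
\item Every transversal solution, from any starting point, has the constant $\lambda$.
\item If $(v',\lambda')$ is a Markovian solution satisfying a bound of the form
\eqref{growth}, then $\lambda'=\lambda$ and $v'-v$ is constant. Under (M$_p$), the same holds
if $|v'(t,x)|\le C(1+\|x\|^p)$.
\item Let $g$ be bounded and Borel, and put $u^T=\cT_{0,T}g$. As $T\to\infty$,
\[
u^T/T\to\lambda,\qquad u^T-u^T(0)\to v(0,\cdot),
\]
uniformly on bounded sets. Under (M$_p$) there are $\rho>0$ and a $T^*$-periodic function
$c_g$ such that
\[
|u^T(x)-\lambda T-v(0,x)-c_g(T)|\le Ce^{-\rho T}(1+\|x\|^p).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
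Take $\tau$ from Theorem~\ref{coupling} and write $\cT=\cT_{0,\tau}$. By \eqref{rep1} and
\eqref{rep2}, for $h,h'\in\cB_0$,
\begin{equation}\label{prec}
\cT h\prec_{\tau C_f}h,\qquad\cT h-\cT h'\prec_0h-h' .
\end{equation}

\noindent\textbf{Step 1: convergence.}
Let $g$ be bounded. We have $u^{T+\tau}=\cT u^T$, and $|u^T|\le\|g\|_\infty+\tau C_f$ for
$T\le\tau$. Theorem~\ref{coupling}(i) gives $[u^T]\le2(\|g\|_\infty+\tau C_f)$ for all $T$.

Let $\tilde u^T$ correspond to another bounded function $\tilde g$. For $T,T'\ge k\tau$,
apply Theorem~\ref{coupling}(ii) to $h_j=\cT^ju^{T-k\tau}-\cT^j\tilde u^{T'-k\tau}$. We obtain
\[
\big|(u^T(x)-u^T(0))-(\tilde u^{T'}(x)-\tilde u^{T'}(0))\big|\le C\delta_k(1+\|x\|).
\]
So $u^T-u^T(0)$ converges uniformly on bounded sets to a function $v_0$ which does not depend
on $g$. The convergence is dominated by $C(1+V)$, and $v_0(0)=0$.

\medskip\noindent\textbf{Step 2: existence.}
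The functions $\cT_{0,T^*}(u^T-u^T(0))$ and $u^{T+T^*}-u^{T+T^*}(0)$ differ by a constant. By
Lemma~\ref{markov}, so do their limits. We can therefore define $\lambda$ by
\[
\cT_{0,T^*}v_0=v_0+\lambda T^* .
\]
Put $v(t,\cdot)=\cT_{t,nT^*}v_0-\lambda(nT^*-t)$ for any integer $n\ge t/T^*$. This does not
depend on $n$, and it is Borel and periodic. Choosing $nT^*\le t+T^*$, we get \eqref{growth}
from \eqref{rep2} and \eqref{drift}.

Take the solution on $[s,nT^*]$ with terminal value $v_0(X_{nT^*}^{s,x})$, and subtract
$\lambda(nT^*-t)$ from $Y_t$. The result solves \eqref{EBSDE} on that interval, with
$Y_t=v(t,X_t^{s,x})$. By uniqueness, these solutions are consistent as $n$ varies. So
$(v,\lambda)$ is a Markovian solution, and by \eqref{growth} it is transversal.

\medskip\noindent\textbf{Step 3: uniqueness.}
Let $(Y',Z',U',\lambda')$ be a transversal solution started at $(s,x)$. By
Lemma~\ref{linear}, for each $T$ there is $\bQ\in\cQ_{s,T}$ with
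\[
(\lambda-\lambda')(T-s)=\bE^\bQ[Y_T-Y_T']-\bE[Y_s-Y_s']=o(T).
\]
This proves (ii), and also that $\lambda'=\lambda$ in (iii).

Let $h=v-v'$. By \eqref{rep1}, $h(k\tau,\cdot)\prec_0h((k+1)\tau,\cdot)$. The growth
hypothesis bounds either $[h(n\tau,\cdot)]$ or $[h(n\tau,\cdot)]_p$ uniformly in $n$. Apply
Theorem~\ref{coupling}(ii) or (iii) from time $n\tau$ back to time $k\tau$, and let
$n\to\infty$. We find that $h(k\tau,\cdot)$ is constant. By \eqref{rep1}, $h$ equals this
constant on all of $[0,k\tau]\times H$. Since $k$ is arbitrary, (iii) follows.

\medskip\noindent\textbf{Step 4: asymptotics.}
Let $h^T=u^T-\lambda T-v_0$. By \eqref{rep1},
$h^T(x)=\bE^\bQ[g(X_T^{0,x})-v(T,X_T^{0,x})]$ for some $\bQ$. By \eqref{growth} and
\eqref{drift}, this is $o(T)$ uniformly on bounded sets.

Now assume (M$_p$). By \eqref{prec}, $h^{T+\tau}\prec_0h^T$. So
Theorem~\ref{coupling}(iii) gives $[h^T]_p\le Ce^{-\rho T}$ for some $\rho>0$. Also
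$h^{T+T^*}(0)=\bE^\bQ h^T(X_{T^*}^{0,0})$ for some $\bQ$, and hence
$|h^{T+T^*}(0)-h^T(0)|\le Ce^{-\rho T}$. Part (iv) follows with
$c_g(T)=\lim_nh^{T+nT^*}(0)$.

\medskip\noindent\textbf{Step 5: continuity when $d=0$.}
Fix $(s_0,x_0)$ and $\epsilon\in(0,1)$. Put $t=s_0+2\epsilon$, and let $v^n$ be $v$ truncated
at $\pm n$. Suppose $|s-s_0|<\epsilon$ and $\|x-x_0\|\le1$. Lemma~\ref{girs}(i) gives
$\bE|\Lambda_t-1|\le C\sqrt\epsilon$ for every measure in $\cQ_{s,t}$. Together with
\eqref{rep2} and \eqref{UI}, this yields
\[
|v(s,x)-\bE v^n(t,X_t^{s,x})|\le C\epsilon+\epsilon_n'+Cn\sqrt\epsilon ,
\]
where $\epsilon_n'\to0$ independently of $\epsilon$. The expectation is continuous in $(s,x)$
by Lemma~\ref{feller}. Choosing first $n$ large and then $\epsilon$ small, we see that $v$ is
continuous at $(s_0,x_0)$.
\end{proof}

\subsection{The criterion}

We can now prove the main result.

\begin{theorem}\label{main}
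Fix $S,\Sigma,G,\nu$ satisfying Assumptions \ref{A1} and \ref{A2}, and fix $K$ and
$\ell_\pm$. Let $F$ range over the nonlinearities in Assumption~\ref{A1}, and $f$ over the
drivers in Assumption~\ref{A3}. The following are equivalent.
\begin{enumerate}[(a)]
\item Conditions (M) and (C) hold.
\item For all $F$ and $f$, the EBSDE has a transversal Markovian solution, and conclusions
(i)--(iv) of Theorem~\ref{wp} hold.
\item For all $F$, and all $f$ which are also uniformly Lipschitz in $x$, there is a number
$\lambda$ such that the EBSDE has a transversal solution with constant $\lambda$ from every
starting point $(0,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{minor} and \ref{wp} show that (a) implies (b), and (b) clearly implies (c).
Assume (c).

If (M) fails, take $F=0$ and $f=g(x)$, with $g$ from Proposition~\ref{transient}. A
transversal solution from $(0,0)$ satisfies
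\[
\frac1T\int_0^T\bE g(X_t^{0,0})\,dt=\lambda+\frac{Y_0-\bE Y_T}T\longrightarrow\lambda .
\]
This contradicts the choice of $g$.

If (C) fails, take $F$ and $g$ from Proposition~\ref{split}, and put
\[
f(t,x,z,u)=g(t,x)-\int_{B_*}u\,d\nu .
\]
This driver satisfies Assumption~\ref{A3} and is Lipschitz in $x$. Every solution from
$(0,x)$ satisfies
\[
Y_0=\bE^{\bQ_T^*}\Big[Y_T+\int_0^Tg(t,X_t^{0,x})\,dt\Big]-\lambda T .
\]
Transversality forces $\lambda=0$ when $x=0$ and $\lambda=1$ when $x=x_1$. This contradicts
(c).
\end{proof}

\begin{remark}\label{compare}
The coupling argument of \cite{CF} shifts the Wiener process in arbitrary directions of $H$.
We therefore read the non-degeneracy hypothesis there as saying that $\Sigma(t)$ has a
uniformly bounded inverse, as in \cite{DHT}. Then $d=0$, so (C) is automatic, and (M$_2$) is
assumed there. Theorem~\ref{wp} gives a continuous periodic solution, unique up to a constant
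among all Markovian solutions of quadratic growth. In this case a drift $F$ which is only
bounded and Borel is covered as well, in the weak formulation. One solves \eqref{SDE} without
it and adds $\langle\Sigma(t)^{-1}F(t,x),z\rangle$ to the driver.
\end{remark}

\begin{remark}
Condition (C) depends on the class of drivers through $\ell_-$, so solvability is not a
property of the forward process alone. For example, let $H=\bR$, $A=-1$, $\Sigma=0$, $G=1$ and
$\nu=\delta_2$. The statements of Theorem~\ref{main} are true if $\ell_-(2)<1$ and false if
$\ell_-(2)=1$.
\end{remark}

\begin{remark}
The regularity of $G$ in Assumption~\ref{A2} cannot simply be dropped. In the preceding
example take $\ell_-=0$, $F=0$, $T^*=1$ and $G(t)=e^{\lfloor t\rfloor-t}$. Then (M) and (C)
hold. However, $e^tX_t^{0,x}-x$ always lies in the countable field generated by $e$. Let
$f(t,x)$ be the indicator that $e^{t-\lfloor t\rfloor}x$ belongs to this field. Then
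$f(t,X_t^{0,x})=f(0,x)$ for all $t$, so transversal solutions cannot share one constant
$\lambda$.
\end{remark}

\section{Applications}

\subsection{Ergodic control}

Let $\mathcal U$ be a separable metric space. Let $c(t,x,a)$, $\beta(t,x,a)$ and
$\gamma(t,x,a,y)$ be Borel, $T^*$-periodic in $t$, and continuous in $a\in\mathcal U$. Suppose
that $c$ is bounded, $\|\beta\|\le K$ and $-\ell_-\le\gamma\le\ell_+$. A predictable control
$(a_t)$ determines a kernel along $X=X^{0,x}$, and hence the expectation $\bE^a$ in
\eqref{cost}. The Hamiltonian is
\[
f(t,x,z,u)=\inf_{a\in\mathcal U}\Big\{c(t,x,a)+\langle\beta(t,x,a),z\rangle
+\int_B\gamma(t,x,a,y)u(y)\,\nu(dy)\Big\}.
\]
The infimum can be taken over a dense sequence, so $f$ is Borel. It satisfies
Assumption~\ref{A3}.

\begin{corollary}\label{control}
Suppose Assumptions \ref{A1} and \ref{A2} hold, together with (M) and (C). Then
$\min_aJ(x,a)=\lambda$ for every $x$, where $\lambda$ is the constant of Theorem~\ref{wp} for
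this driver.
\end{corollary}

\begin{proof}
For any control, $Y_t+\int_0^t(c(r,X_r,a_r)-\lambda)\,dr$ is a local submartingale of class D
on each bounded interval under the controlled measure. Taking expectations and using
transversality gives $J(x,a)\ge\lambda$.

Now let $a_t$ be the first element of the dense sequence which attains the infimum at
$(t,X_t,Z_t,U_t)$ to within $e^{-t}$. This control has a predictable version. The same process
then has drift at most $e^{-t}$, so $J(x,a)=\lambda$.
\end{proof}

\subsection{Two examples}

\emph{A spark spread driven only by spikes.} The power plant model of \cite{CF} is based on a
scalar mean reverting process. Consider
\[
dX_t=\theta(t)(\kappa(t)-X_t)\,dt+G(t)\,dL_t ,
\]
with bounded periodic coefficients. Assume that $\theta$ has positive mean, and that $G$ is
Lipschitz and bounded away from zero. Then (C) says that $\nu(\ell_-<1)>0$, and (M) says that
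$\int\log^+|y|\,\nu(dy)<\infty$. Under these two conditions, Corollary~\ref{control} gives the
worst case average of any bounded Borel payoff when the spike intensities are uncertain. The
spikes may have infinite mean or a single fixed size.

\medskip
\emph{A heat equation with one Poisson source.} Let $A$ be the Dirichlet Laplacian on
$H=\Xi=L^2(0,1)$, with eigenvalues $-\lambda_n$. Let $\Pi$ project onto the first $d\ge1$ modes.
Take $G=I$ and
\[
\Sigma=(-A)^{-\vartheta}(I-\Pi),\quad 0\le\vartheta<\tfrac12,\qquad
\nu=\delta_{y_0},\quad y_0\in D((-A)^\epsilon)\setminus\{0\},\quad\epsilon>0 .
\]
The modewise control of least energy satisfies
\[
\|k_{s,t}\|^2=\sup_{n>d}\frac{2\lambda_n^{1+2\vartheta}}{e^{2\lambda_n(t-s)}-1}
\le C(t-s)^{-1-2\vartheta}.
\]
Also $\int_0^\infty\|Ae^{tA}y_0\|\,dt<\infty$. Hence Assumption~\ref{A2} holds with
$\alpha=\frac12+\vartheta$, and (M) is trivial. The eigenvalues are distinct, so (C) holds if
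and only if $\ell_-(y_0)<1$ and the first $d$ Fourier coefficients of $y_0$ are all non-zero.
By Theorem~\ref{main}, this is exactly when the EBSDE is solvable for all $F$ and $f$. For
$\vartheta>1/4$, the Wiener noise in this example has trace class covariance.

\end{document}
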